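# A Short Proof of the Equivalence of Horizontal and Vertical Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite convex function on $\mathbb R^m$, Oustry showed that quadratic bounds on the first-order remainder at a point correspond to bounds of order $\sqrt\varepsilon$ on the increment of the $\varepsilon$-directional derivative, uniformly in the direction. We obtain both the upper and the lower equivalence from one elementary comparison of two convex functions, applied twice with the roles exchanged. The proof uses no $\varepsilon$-subdifferential calculus. It preserves any positive growth constant, whereas the original uniform lower estimate gives up an arbitrarily small part of it.

*Keywords:* convex function, approximate subdifferential, quadratic growth, maximum eigenvalue

## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R$ be convex and let $x\in\mathbb R^m$. In the terminology of Lemaréchal and Zowe [7], the curvature of $f$ at $x$ can be measured

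- *horizontally*, for small $h\neq0$, by
$$H(x,h):=\frac{f(x+h)-f(x)-f'(x;h)}{\frac12\|h\|^2},\tag{1.1}$$
- *vertically*, for unit vectors $d$ and small $\varepsilon>0$, by
$$V(x,d,\varepsilon):=\frac{[f'_\varepsilon(x;d)-f'(x;d)]^2}{2\varepsilon}.\tag{1.2}$$

The main result of Oustry [8, Theorems 3.1 and 3.8] is that a bound on either quotient, uniform in the direction, passes to the other. An upper bound $C>0$ is preserved exactly. For lower bounds, the equivalence is stated for the family of all constants $c'<c$.

The proof in [8], the only one we know, treats four implications separately. It relies on the infimum formula for $f'_\varepsilon$, on a representation of $f(x+h)$ from [7], and on a local Lipschitz constant. For lower bounds it also truncates $f$ by an indicator function and applies the sum rule for $\varepsilon$-subdifferentials. That step creates an error term, which is the reason for $c'<c$. A further argument removes the loss when the direction is fixed.

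Our proof rests on one observation. Each horizontal condition compares $f(x+\cdot)-f(x)$ with the model $f'(x;\cdot)+\frac k2\|\cdot\|^2$, and each vertical condition compares the $\varepsilon$-subdifferentials of the same two functions. It is therefore enough to prove, once, that a local inequality between convex functions amounts to an inclusion between their $\varepsilon$-subdifferentials for small $\varepsilon$. This holds when the larger function is not affine on any segment issuing from the base point. Both directions follow from a second difference, and the formulas, the truncation and the sum rule are no longer needed.

Comparisons of this kind come from difference-of-convex optimization. The global version, with all $\varepsilon$, is Hiriart-Urruty's optimality criterion [4]. Dür [3] showed that inclusion for small $\varepsilon$ implies the local inequality, and that the converse fails in general. Bomze and Lemaréchal [1] proved the converse when the larger function is strongly convex. Their hypothesis would cover the upper equivalence. It does not cover the lower one, where the larger function is $f$ itself, so we prove the comparison from scratch under the weaker hypothesis above. The model function and its $\varepsilon$-directional derivative already appear in [8, Proposition 3.7].

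The comparison is proved in § 2 and the main theorem in § 3.1; these two parts contain the whole proof. The rest of § 3 and § 4 recover the geometric, directional and limiting statements of [8]. In § 5 we shorten and sharpen its estimate for the maximum eigenvalue.

We use the following notation.

- $S$ is the unit sphere, and $B(0,\rho)$ is the closed ball of radius $\rho$ centered at $0$.
- $\partial_\varepsilon f(x):=\{s: f(x+y)\ge f(x)+\langle s,y\rangle-\varepsilon\text{ for all }y\}$ for $\varepsilon\ge0$, and $\partial f(x):=\partial_0f(x)$.
- $f'_\varepsilon(x;\cdot)$ is the support function of $\partial_\varepsilon f(x)$.
- $f'(x;\cdot)$ is the directional derivative, which is the support function of $\partial f(x)$.
- $\Delta_H$ is the Hausdorff distance.

## 2. A preliminary result

We take for granted only basic facts [5]. A finite convex function on $\mathbb R^m$ is continuous, and its $\varepsilon$-subdifferentials are nonempty, compact and convex. An inclusion between such sets is equivalent to the corresponding inequality between their support functions on $S$.

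For a convex $\varphi:\mathbb R^m\to\mathbb R$ with $\varphi(0)=0$, consider the second difference
$$\delta_\varphi(h):=\varphi(2h)-2\varphi(h).$$
It is continuous and nonnegative, and it vanishes at $h$ exactly when $\varphi$ is linear on the segment $[0,2h]$.

**Proposition 2.1.** *Let $\varphi,\psi:\mathbb R^m\to\mathbb R$ be convex, with $\varphi(0)=\psi(0)=0$. Consider the statements*
$$\exists\rho>0:\quad \varphi\le\psi\ \text{ on } B(0,\rho),\tag{2.1}$$
$$\exists\bar\varepsilon>0:\quad \partial_\varepsilon\varphi(0)\subset\partial_\varepsilon\psi(0)\ \text{ for all }\varepsilon\in[0,\bar\varepsilon].\tag{2.2}$$
*Then (2.2) implies (2.1). The converse holds if $\delta_\psi(h)>0$ for all $h\ne0$.*

**Proof.** [(2.2) ⇒ (2.1)]. Choose $\rho>0$ such that $\delta_\varphi\le\bar\varepsilon$ on $B(0,\rho)$. For $h$ in this ball, take $s\in\partial\varphi(h)$ and put $\varepsilon:=\langle s,h\rangle-\varphi(h)$. The subgradient inequality reads
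$$\varphi(y)\ge\langle s,y\rangle-\varepsilon\quad\text{for all }y.$$
At $y=0$ and $y=2h$ it gives $0\le\varepsilon\le\delta_\varphi(h)\le\bar\varepsilon$. Hence $s\in\partial_\varepsilon\varphi(0)\subset\partial_\varepsilon\psi(0)$, and $\psi(h)\ge\langle s,h\rangle-\varepsilon=\varphi(h)$.

[(2.1) ⇒ (2.2)]. Put $\bar\varepsilon:=\min\{\delta_\psi(h):\|h\|=\rho/2\}>0$. Let $\varepsilon\in[0,\bar\varepsilon]$ and $s\in\partial_\varepsilon\varphi(0)$. By (2.1), the convex function $u:=\psi-\langle s,\cdot\rangle+\varepsilon$ is nonnegative on $B(0,\rho)$. For $\|h\|=\rho/2$,
$$u(2h)-u(h)=u(h)+\delta_\psi(h)-\varepsilon\ge0.$$
By convexity, $u(th)\ge u(2h)\ge0$ for all $t\ge2$. So $u$ is nonnegative outside the ball as well, which means that $s\in\partial_\varepsilon\psi(0)$. ∎

The first half, which is Dür's implication, uses the classical transport of a subgradient from $h$ to $0$. The same device underlies [7, Lemma 1.1].

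## 3. Horizontal and vertical growth conditions

### 3.1. Uniform growth conditions

**Theorem 3.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, $x\in\mathbb R^m$ and $k>0$.*

(a) *The following upper growth conditions are equivalent:*
$$\exists\rho>0:\quad H(x,h)\le k\ \text{ whenever } 0<\|h\|\le\rho,\tag{3.1}$$
$$\exists\bar\varepsilon>0:\quad V(x,d,\varepsilon)\le k\ \text{ for all } d\in S,\ \varepsilon\in(0,\bar\varepsilon],\tag{3.2}$$
$$\exists\bar\varepsilon>0:\quad \partial_\varepsilon f(x)\subset\partial f(x)+B(0,\sqrt{2k\varepsilon})\ \text{ for all }\varepsilon\in[0,\bar\varepsilon].\tag{3.3}$$

(b) *The three lower growth conditions, obtained by replacing "$\le k$" with "$\ge k$" and "$\subset$" with "$\supset$", are also equivalent.*

**Proof.** Define two convex functions vanishing at $0$:
$$p(h):=f(x+h)-f(x),\qquad q(h):=f'(x;h)+\tfrac k2\|h\|^2 .$$
Clearly $\partial_\varepsilon p(0)=\partial_\varepsilon f(x)$. Testing the definition at the points $td$, we see that $s\in\partial_\varepsilon q(0)$ if and only if
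$$\langle s,d\rangle\le f'(x;d)+\inf_{t>0}\Big(\frac{kt}2+\frac\varepsilon t\Big)=f'(x;d)+\sqrt{2k\varepsilon}\quad\text{for all }d\in S.$$
In other words,
$$\partial_\varepsilon q(0)=\partial f(x)+B(0,\sqrt{2k\varepsilon})\quad\text{for all }\varepsilon\ge0.\tag{3.4}$$
Thus (3.1) says that $p\le q$ near $0$. Since $f'_\varepsilon\ge f'$, both (3.2) and (3.3) say that $\partial_\varepsilon p(0)\subset\partial_\varepsilon q(0)$ for small $\varepsilon$; at $\varepsilon=0$ the two sets coincide. The lower conditions say the same with $p$ and $q$ exchanged.

(a) Apply Proposition 2.1 to $(\varphi,\psi)=(p,q)$, noting that $\delta_q(h)=k\|h\|^2$.

(b) Apply it to $(\varphi,\psi)=(q,p)$. We need only check that $q\le p$ near $0$ forces $\delta_p(h)>0$ for $h\ne0$. Otherwise $p$ would be linear on $[0,2h]$, and then $p(th)=f'(x;th)<q(th)$ for all small $t>0$, a contradiction. ∎

Part (a) contains [8, Theorem 3.1]. Part (b), applied to each $k=c'\in(0,c)$, gives the equivalence of (3.23), (3.24) and (3.25) in [8, Theorem 3.8]. It is stronger than that statement, since it also applies to $k=c$.

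**Remark 3.2.** Theorem 3.8 of [8] lists a fourth condition, (3.26): for each $c'<c$, the inequality $\Delta_H(\partial_\varepsilon f(x),\partial f(x))\le\sqrt{2\varepsilon c'}$ holds for small $\varepsilon$. This condition is not equivalent to the others, as $f=0$ shows.

Reversing the inequality does not repair it. For $f(y)=\frac c2y_1^2$ on $\mathbb R^2$ and $x=0$, the distance equals $\sqrt{2c\varepsilon}$, yet $H$ vanishes along the second axis. The correct geometric form of lower growth is the inclusion in (b).

### 3.2. Other forms of the upper condition

Since $\partial f(x)\subset\partial_\varepsilon f(x)$, the inclusion in (3.3) is the same as
$$\Delta_H(\partial_\varepsilon f(x),\partial f(x))\le\sqrt{2k\varepsilon}.$$
The remaining condition in [8, Theorem 3.2] is due to Lemaréchal and Sagastizábal [6, Corollary 3.5]. We include a direct verification.

**Proposition 3.3.** *Condition (3.1) holds for some $k>0$ if and only if*
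$$\exists\eta,L>0:\quad\partial f(x+h)\subset\partial f(x)+B(0,L\|h\|)\ \text{ whenever }\|h\|\le\eta.\tag{3.5}$$

**Proof.** Let $s\in\partial f(x+h)$ and $t:=\|h\|>0$. If (3.1) holds and $t\le\rho/2$, then for every $d\in S$,
$$t\langle s,d\rangle\le p(h+td)-p(h)\le f'(x;h+td)+2kt^2-f'(x;h)\le tf'(x;d)+2kt^2 .$$
This is (3.5) with $L=2k$. Conversely, if (3.5) holds and $t\le\eta$, then $p(h)\le\langle s,h\rangle\le f'(x;h)+Lt^2$. This is (3.1) with $k=2L$. ∎

### 3.3. Directional growth conditions

To restrict to a half-line, we now use the classical formula [5, Theorem XI.2.1.1]: for finite convex $f$ and $\varepsilon>0$,
$$f'_\varepsilon(x;d)=\inf_{t>0}\frac{f(x+td)-f(x)+\varepsilon}{t}.\tag{3.6}$$

**Corollary 3.4.** *Fix $d\in S$ and $k>0$. Then $H(x,td)\le k$ for all small $t>0$ if and only if $V(x,d,\varepsilon)\le k$ for all small $\varepsilon>0$. The same is true with "$\ge k$" in both places.*

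**Proof.** The function $r(t):=f(x+td)-f(x)-tf'(x;d)$ is convex and nondecreasing on $[0,\infty)$, with $r(0)=r'(0;1)=0$. Hence $F(t):=r(|t|)$ is convex on $\mathbb R$. Its horizontal quotient at $0$ is $H(x,|t|d)$. By (3.6), its vertical quotient at $0$ is $V(x,d,\varepsilon)$ in both directions $\pm1$. Apply Theorem 3.1 to $F$. ∎

The lower half of this corollary is [8, Theorem 3.10].

## 4. Horizontal and vertical limits

**Corollary 4.1.** *The following equalities hold in $[0,+\infty]$:*
$$\limsup_{h\to0}H(x,h)=\limsup_{\varepsilon\downarrow0}\,\sup_{d\in S}V(x,d,\varepsilon),\qquad \liminf_{h\to0}H(x,h)=\liminf_{\varepsilon\downarrow0}\,\inf_{d\in S}V(x,d,\varepsilon).$$
*For each fixed $d\in S$, we also have*
$$\limsup_{t\downarrow0}H(x,td)=\limsup_{\varepsilon\downarrow0}V(x,d,\varepsilon),\qquad \liminf_{t\downarrow0}H(x,td)=\liminf_{\varepsilon\downarrow0}V(x,d,\varepsilon).$$

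**Proof.** The upper limit of a nonnegative quantity is the infimum of its eventual upper bounds $k>0$, with $\inf\emptyset=+\infty$. Its lower limit is the supremum of its eventual lower bounds $k>0$, with $\sup\emptyset=0$. By Theorem 3.1 and Corollary 3.4, the two sides of each equality have the same such bounds. ∎

The second pair of equalities is [8, Theorem 4.1]. In particular, if either of $\lim_{t\downarrow0}H(x,td)$ and $\lim_{\varepsilon\downarrow0}V(x,d,\varepsilon)$ exists, so does the other, and they agree; see also [9, Theorem 2.1].

## 5. Application to the largest eigenvalue

Let $\lambda(A)$ be the largest eigenvalue of a real symmetric $n\times n$ matrix $A$, and equip symmetric matrices with the Frobenius norm. The horizontal estimate below is an angle argument of the kind familiar from Davis and Kahan [2]. The vertical one then follows from (3.4).

**Theorem 5.1.** *Suppose that $A$ is not a multiple of the identity, and let $\gamma>0$ be the gap between its two largest distinct eigenvalues. For every symmetric $D$ and every $\varepsilon\ge0$,*
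$$\lambda(A+D)\le\lambda(A)+\lambda'(A;D)+\frac{\|D\|^2}{2\gamma},\qquad \lambda'_\varepsilon(A;D)\le\lambda'(A;D)+\sqrt{\frac{2\varepsilon}\gamma}\,\|D\|.$$

**Proof.** Let $E$ be the eigenspace of $A$ for $\lambda(A)$, and let $v$ be a unit eigenvector of $A+D$ for $\lambda(A+D)$. Write $v=e\cos\theta+w\sin\theta$, with unit vectors $e\in E$, $w\in E^\perp$ and $\theta\in[0,\pi/2]$. Then
$$v^TAv\le\lambda(A)-\gamma\sin^2\theta,\qquad \|vv^T-ee^T\|=\sqrt2\sin\theta .$$
Moreover $e^TDe\le\lambda'(A;D)$, because $\lambda(A+tD)\ge\lambda(A)+t\,e^TDe$. By the Cauchy–Schwarz inequality,
$$\lambda(A+D)-\lambda(A)-\lambda'(A;D)\le\sqrt2\,\|D\|\sin\theta-\gamma\sin^2\theta\le\frac{\|D\|^2}{2\gamma}.$$
In the notation of § 3.1 with $k=1/\gamma$, this says that $p\le q$ everywhere. Hence $\partial_\varepsilon p(0)\subset\partial_\varepsilon q(0)$ for every $\varepsilon\ge0$, and (3.4) gives the second inequality. ∎

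The second inequality improves [8, Theorem 5.5], which has the additional term $2\varepsilon\|D\|/\gamma$ on the right.

## 6. Conclusion

For a finite convex function, the upper and lower growth equivalences are the two orderings of one pair of functions: the increment of $f$ and its quadratic model. The only obstacle is to extend an affine minorant from a ball to the whole space. A positive second difference does this without changing the minorant, which is why the growth constant is preserved.
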